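\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,tabularx,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}

\title{Noisy Training Forces Geometric and Spectral Alignment\\ in Deep Residual Networks, Uniformly in Time}
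\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weight spectra of trained residual networks are observed to change slowly with depth. This paper proves the phenomenon for nonlinear networks of finite width and depth, from independent Gaussian initialization, at every training time. The algorithm is minibatch gradient descent with weight decay, unit-wise clipping and additive Gaussian noise. Neither convexity nor convergence of training is assumed. For $L$ perceptron blocks of width $m$ in dimension $d$, with $L\gtrsim\log(mL)$ and $mL\gtrsim d^2$ up to logarithms, the Gram matrices of layers $k$ and $j$ differ in operator norm by at most $C(|k-j|/L+\sqrt{(d+\log(mL))/m})$ with high probability. The same holds for the rescaled residual Jacobians. The constant is independent of the training time, the step size, the data and all three dimensions. We also prove that the trained network follows a neural ODE whose vector field is Lipschitz in depth. In fixed dimension, a whole layer can be replaced by fresh, conditionally independent units with a vanishing change, in total variation, of the law of the network. These results extend to attention blocks of fixed dimension. They hold even when no deterministic mean-field limit describes the network at large times, and an example shows that they can fail without noise.
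\end{abstract}

\tableofcontents

\section{Introduction}

A residual network \cite{he} builds its output from many small corrections of a hidden state. With $L$ layers of $m$ units each, the state and the layer Jacobians are
\[
x_{k+1}=x_k+\frac1LF_k(x_k),\qquad F_k(x)=\frac1m\sum_{i=1}^m f_k(x,\theta_{ki}),\qquad J_k=\Id+\frac1LDF_k(x_k).
\]
The parameters of different layers are initialized independently, and no penalty ties them together. After training, the layers nevertheless resemble their neighbours. Fitted spectral exponents vary slowly with depth \cite{gsa}, and the leading singular vectors of the matrices $J_k-\Id$ align across depth \cite{lipapyan}.

Liu et al.\ \cite{gsa} study this under the name Geometric and Spectral Alignment. They bound the drift of a fitted exponent in terms of an interface budget, a non-backtracking slack and a chart residual. These three quantities are hypotheses on the trained network, to be measured afterwards. Whether training produces alignment is left open.

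We prove that it does, for a noisy form of stochastic gradient descent. The implication is
\[
\begin{gathered}
\text{residual architecture}+\text{weight decay}+\text{bounded updates}+\text{noise}\\
\Longrightarrow\ \text{alignment of spectra and singular subspaces at every training time}.
\end{gathered}
\]
For the usual unit $f(x,\theta)=v\,\sigma(w\cdot x)$ with $\theta=(v,w)\in\R^{2d}$, Theorem~\ref{thm:main} gives, with high probability,
\begin{equation}\label{eq:intro}
\Bigl\|\frac1m\sum_i\theta_{ki}\theta_{ki}^\top-\frac1m\sum_i\theta_{ji}\theta_{ji}^\top\Bigr\|+L\|J_k-J_j\|
\le C\Bigl(\frac{|k-j|}{L}+\sqrt{\frac{d+\log(mL)}{m}}\Bigr).
\end{equation}
Behind \eqref{eq:intro} is a description of the trained weights. There are random probability measures $\mu_0,\dots,\mu_{L-1}$, Lipschitz in $k/L$, such that layer $k$ behaves like an independent sample from $\mu_k$. Theorem~\ref{thm:resample} proves this in total variation for whole layers. Guth, M\'enard, Rochette and Mallat \cite{rainbow} proposed conditionally independent neurons as a model of trained networks and supported it by experiments.

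The main difficulty is uniformity in time. Sander, Ablin and Peyr\'e \cite{sander} asked whether trained residual networks discretize differential equations, and gave a positive answer for linear blocks with small initial loss. Marion, Wu, Sander and Biau \cite{marion} showed that gradient flow preserves smoothness in depth if it is present at initialization. Their result holds for bounded times, and for all times under a Polyak--\L{}ojasiewicz condition. The closest work is that of Chizat \cite{chizat}, which sharpens earlier mean-field analyses such as \cite{ding}. For independent initialization he obtains a deterministic limit ODE with error of order $1/L+1/\sqrt{mL}$ after a fixed number of steps, and he tracks the dependence on $d$. On bounded time intervals his results need no noise and allow larger $d$ than ours. The time-uniform mean-field bounds for neural networks that we know of use convexity in the law of the units, as for one hidden layer \cite{crw}, or strong regularization \cite{jss}. Alignment has also been derived in a model with unconstrained Jacobians \cite{lipapyan} and for fixed-gates linear networks \cite{haas}. To our knowledge, no earlier result covers nonlinear residual networks with independent initialization at all training times without a hypothesis that makes the training dynamics stable.

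In our generality a deterministic approximation cannot hold at all times (Proposition~\ref{prop:sharp}). We therefore let $\mu_k$ be the law of a passive test unit driven by the signals that actually occurred at depth $k$. The proof compares two time scales. A test unit forgets its past in time $O(\log(mL))$, whatever the signals do. On the other hand, the rest of the network needs a time of order $L$ to detect, through its own noise, the sampling fluctuations of one layer. When the first time is shorter than the second, the units of a layer are conditionally almost independent. The stability of the training dynamics never enters.

The tools have standard origins. Comparison with independent particles by a change of measure is used in \cite{baz,jabir}; see \cite{lacker} for sharp bounds on finite time intervals. Our forgetting lemma adapts the proof of Harris' theorem by Hairer and Mattingly \cite{hm}. Dimension-free contraction for related diffusions is due to Eberle \cite{eberle}. The new step is a change of measure that removes only a few layers, only for the recent past, and leaves the remaining network finite and random.

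\subsection{Notation used in the main statements}

We write $N=mL$ for the number of units, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Layers are indexed by $k,j$ and training steps by $n,r,s$. For a measure $\mu$ we write $\mu\varphi=\int\varphi\,d\mu$. We use without proof the usual Gaussian, maximal and Bernstein inequalities \cite{lt,vershynin}, and the standard inequalities between total variation, Hellinger distance and relative entropy \cite[Section~2.4]{tsybakov}.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{llX}
\toprule
\textbf{Object}&\textbf{Definition}&\textbf{Role in the network}\\
\midrule
Layer Gram matrix&$G_k=\frac1m\sum_i\theta_{ki}\theta_{ki}^\top$&Contains the Gram matrices of the input and output weights.\\
Drift field&$b_k^n$, equation \eqref{eq:drift}&Update that a unit at depth $k$ receives at step $n$.\\
Test-unit law&$\mu_k^n$, Definition~\ref{def:test}&Distribution of a unit that is trained at depth $k$ but does not affect the output.\\
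Population Gram matrix&$\Sigma_k=\int\theta\theta^\top d\mu_k^n$&Lipschitz path around which the $G_k$ fluctuate.\\
\bottomrule
\end{tabularx}
\caption{The objects in the main theorems.}
\end{table}

\section{Setup: residual chains, training dynamics, and regular layers}

\subsection{Units and training}

The network is the one displayed in the introduction, with $x_k\in\R^d$ and $\theta_{ki}\in\R^D$ for $0\le k<L$ and $1\le i\le m$. Fix a constant $A\ge2$.

\begin{assumption}[Units]\label{ass:units}
One of the following holds.
\begin{enumerate}[leftmargin=2.4em]
\item[(P)] \textbf{Perceptron units in any dimension.} Here $D=2d$, $\theta=(v,w)$ and $f_k(x,\theta)=v\,\sigma(w\cdot x)$, where $\sigma\in C^2$ and $|\sigma(0)|,|\sigma'|,|\sigma''|\le A$. Put
\[
d_*=d+\log N,\qquad \kappa=1+d_*^2/m,\qquad(\kappa_1,\kappa_2)=(\kappa,1).
\]
\item[(G)] \textbf{General units in fixed dimension.} Each $f_k$ is $C^2$, and $f_k$ and its derivatives of order at most two are bounded by $A(1+|\theta|)^A$, uniformly in $x$. Put
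\[
\kappa=(\log N)^A,\qquad d_*=\kappa\log N,\qquad(\kappa_1,\kappa_2)=(1,\kappa).
\]
\end{enumerate}
In both cases we assume $N\ge3$ and $d_*\le m$.
\end{assumption}

Case (P) includes tanh, softplus, GELU and SiLU. Case (G) includes softmax attention heads and smooth gated perceptrons that act on finitely many tokens normalized by $y\mapsto y/\sqrt{\eps+|y|^2}$. Since $f_k$ may depend on $k$, attention and perceptron layers may alternate.

An \emph{example} is a pair $z=(x_0,\ell)$ of an input and a loss $\ell:\R^d\to\R$, such that $|x_0|\le A$, $|\nabla\ell(0)|\le A$ and $\nabla\ell$ is $A$-Lipschitz. Its backward signals are $p_L=\nabla\ell(x_L)$ and $p_k=J_k^\top p_{k+1}$. With $g_k(\theta;x,p)=D_\theta f_k(x,\theta)^\top p$, the chain rule gives
\[
N\,\nabla_{\theta_{ki}}\ell(x_L)=g_k(\theta_{ki};x_k,p_{k+1}).
\]

\begin{definition}[Training]\label{def:training}
Fix a weight decay $\lambda>0$, a temperature $\tau\in(0,1]$ and a step size $0<\eta\le1/(2\lambda)$, and put $a=1-\eta\lambda$. Let $\chi:\R^D\to\R^D$ be $1$-Lipschitz with $|\chi|\le B$, for instance the projection onto the ball of radius $B>0$. Let $\mathcal B_0,\mathcal B_1,\dots$ be any sequence of finite batches of examples. The $\theta^0_{ki}$ and the $\xi^n_{ki}$ are independent with law $\cN(0,\Id_D)$, and
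\begin{align}
b_k^n(\theta)&=-\chi\Bigl(\frac1{|\mathcal B_n|}\sum_{z\in\mathcal B_n}g_k\bigl(\theta;x_k^n(z),p_{k+1}^n(z)\bigr)\Bigr),\label{eq:drift}\\
\theta_{ki}^{n+1}&=a\,\theta_{ki}^n+\eta\,b_k^n(\theta_{ki}^n)+\sqrt{2\eta\tau}\,\xi_{ki}^n.\label{eq:update}
\end{align}
The signals $x^n_k,p^n_k$ are computed with the weights $\Theta^n=(\theta^n_{ki})$. We write $\PP$ for the law of the sequence of weights.
\end{definition}

\begin{remark}[Scope of the model]
This is noisy gradient descent in the mean-field scaling \cite{mmn,jss}, in which units and features move by amounts of order one. Random minibatches are covered by conditioning on them. If $f_k$ and its derivatives are bounded, so are the gradients, and clipping at a large level $B$ never acts.
\end{remark}

Constants $C,c>0$ depend only on $A,B,\lambda,\tau$, and in case (G) also on $d,D$. They never depend on $n,\eta,m,L$ or the batches. In this section and in Sections~\ref{sec:cavity} and~\ref{sec:decouple} they do not depend on $\tau$ either. Note that $\kappa_1\kappa_2=\kappa$ and $\kappa_2(d+\log N)\le Cd_*$. We set $n_0=\lceil1/(\eta\lambda)\rceil$, so that
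\[
1/\lambda\le n_0\eta\le2/\lambda,\qquad e^{-3}\le a^{n_0}\le1/2.
\]

\subsection{Near-Gaussian laws and regular layers}

Consider a recursion of the form \eqref{eq:update} with any adapted drift bounded by $B$. Let $Z^n$ solve the same recursion with zero drift and with the same initial value and noise. Then
\begin{equation}\label{eq:decomp}
|\theta^n-Z^n|\le\eta B\sum_{r\ge0}a^r=B/\lambda.
\end{equation}
For a standard Gaussian initial value, $Z^n\sim\cN(0,\varsigma_n^2\Id)$ with $\min(1,\tau/\lambda)\le\varsigma_n^2\le\max(1,2/\lambda)$.

\begin{definition}[Near-Gaussian laws]
A law on $\R^D$ is \emph{near-Gaussian} if it is the law of $Z+E$, where $Z\sim\cN(0,\varsigma^2\Id)$ with $0\le\varsigma^2\le\max(1,2/\lambda)$, and $|E|\le1+B/\lambda$. The vector $E$ may depend on $Z$. Let $\|\varphi\|_*$ be the supremum of $\|\varphi\|_{L^4(\mu)}$ over all near-Gaussian $\mu$.
\end{definition}

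Under a near-Gaussian law, every linear form $u\cdot\theta$ has sub-Gaussian norm at most $C|u|$.

\begin{definition}[Regular and smeared layers]
Let $C_{\rm reg}$ be a large constant. In case (P), a layer $(\theta_i)_{i\le m}$ is \emph{regular} if
\[
\sum_i(u\cdot\theta_i)^2\le C_{\rm reg}\,m\quad\text{and}\quad\sum_i(u\cdot\theta_i)^4\le C_{\rm reg}\,\kappa m\qquad\text{for all unit vectors }u.
\]
In case (G), it is regular if $\max_i|\theta_i|\le\varrho:=C_{\rm reg}\sqrt{\log N}$ and $\sum_i|\theta_i|^{2A}\le C_{\rm reg}\,m$.

A \emph{smeared layer} is a map $F(x)=\frac1m\sum_i\E f_k(x,c_i+\zeta_i)$, where $(c_i)$ is regular and each $\zeta_i$ is near-Gaussian. Regular layers are the case $\zeta_i=0$.
\end{definition}

\begin{lemma}[Layers stay regular]\label{lem:regular}
Suppose that the units start from independent standard Gaussians and follow \eqref{eq:update} with arbitrary adapted drifts bounded by $B$. If $(n-s)\eta\le N$, then with probability at least $1-N^{-20}$ all layers are regular at all steps $s,\dots,n$.
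\end{lemma}

\begin{proof}
Regularity is a bound on two norms of the $m\times D$ matrix with rows $\theta_i$. In case (P) these are the $\ell^2\to\ell^2$ and $\ell^2\to\ell^4$ norms. In case (G) they are the $\ell^\infty$ and $\ell^{2A}$ norms of the vector of row lengths. By \eqref{eq:decomp} it suffices to bound them for $Z^r$.

For a standard Gaussian matrix the four expectations are at most
\[
C\sqrt m,\qquad C(m^{1/4}+\sqrt d),\qquad C\sqrt{\log N},\qquad Cm^{1/(2A)},
\]
the first two by Chevet's inequality. Each norm is dominated by the Frobenius norm. By Gaussian concentration it exceeds its mean by $t\sqrt{\log N}$ with probability at most $N^{-t^2/2}$. Since $d_*\le m$, such a deviation is compatible with regularity for $C_{\rm reg}$ large in terms of $t$.

For $0\le q\le n_0$, the matrices $a^{-q}Z^{r+q}$ are partial sums of independent symmetric matrices. The last one has independent Gaussian entries of bounded variance. L\'evy's maximal inequality therefore extends the bounds to $n_0$ consecutive steps, at the cost of a factor two in probability. Take a union bound over the $L$ layers and at most $\lambda N+1$ such blocks, with $t$ large.
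\end{proof}

\begin{lemma}[Deterministic estimates]\label{lem:det}
There is a constant $C_1$ for which the following hold.
\begin{enumerate}[label=(E\arabic*),leftmargin=2.6em]
\item \textbf{Signals.} A smeared layer satisfies $|F(0)|+\sup_x\|DF(x)\|\le C$. In a network of smeared layers, every example satisfies
\[
|x_k|+|p_k|\le C_1,\qquad |x_k-x_j|+|p_k-p_j|\le C|k-j|/L.
\]
\item \textbf{Near-Gaussian averages.} Let $x,x',p,p'$ have length at most $C_1$, and put $\delta g(\theta)=g_k(\theta;x,p)-g_k(\theta;x',p')$. If $\mu$ is near-Gaussian, then
\[
\mu|\delta g|^2\le C(|x-x'|^2+|p-p'|^2),\qquad\bigl\|\mu\bigl(D_xf_k(x,\cdot)-D_xf_k(x',\cdot)\bigr)\bigr\|\le C|x-x'|.
\]
\item \textbf{Empirical averages.} For the same arguments and a regular layer,
\[
\frac1m\sum_i|\delta g(\theta_i)|^2\le C(\kappa_1|x-x'|^2+|p-p'|^2),\qquad\|DF(x)-DF(x')\|\le C\sqrt{\kappa_1}\,|x-x'|.
\]
\end{enumerate}
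\end{lemma}

\begin{proof}
The bounds on the signals follow from the bound on $F$ by the discrete Gr\"onwall inequality. In case (G) the remaining claims follow from the mean value theorem, because the average of $(1+|\theta|)^{2A}$ is bounded for each of the measures involved.

In case (P),
\[
u^\top D_xf(x,\theta)\,u'=(u\cdot v)\,\sigma'(w\cdot x)\,(w\cdot u').
\]
In a smeared layer the average of the square of any unit linear form is bounded, so (E1) follows from Cauchy--Schwarz. Changing $x$ to $x'$ changes the last display by at most $A|u\cdot v|\,|w\cdot(x-x')|\,|w\cdot u'|$. H\"older's inequality with exponents $2,4,4$ gives the second bounds in (E2) and (E3). Finally $g=(\sigma(w\cdot x)p,\ \sigma'(w\cdot x)(v\cdot p)x)$, so
\[
|\delta g|\le C\bigl((1+|v\cdot p|)\,|w\cdot(x-x')|+|v\cdot p'|\,|x-x'|+(1+|w\cdot x'|)\,|p-p'|+|v\cdot(p-p')|\bigr).
\]
Square and average. Only the first term needs fourth moments. These are bounded by $C$ in (E2) and by $C\kappa$ in (E3).
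\end{proof}

\section{The test-unit law: forgetting and linear response}

A \emph{drift sequence} is a deterministic sequence of Borel maps $b^n:\R^D\to\R^D$ bounded by $B$. Through \eqref{eq:update} it defines a Markov chain for a single unit, with transition operators $P_{s,n}$. We write $\mu^n[b]$ for the law of this chain at step $n$ when it starts from $\cN(0,\Id)$. By \eqref{eq:decomp}, this law is near-Gaussian.

\begin{definition}[Test-unit law]\label{def:test}
Freeze the drift fields $b_k=(b_k^r)_{r\ge0}$ produced by a training run. The \emph{test-unit law} at depth $k$ is the random probability measure $\mu_k^n=\mu^n[b_k]$.
\end{definition}

The next two lemmas hold for every drift sequence. They can therefore be applied to each realization of the training run.

\begin{lemma}[Dimension-free forgetting]\label{lem:forget}
There is a constant $\eps>0$ such that the seminorm
\[
[\psi]=\sup_{\theta,\theta'}\frac{|\psi(\theta)-\psi(\theta')|}{1+\eps|\theta-\theta'|}
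\]
satisfies $[P_{s,n}\psi]\le Ce^{-c\eta(n-s)}[\psi]$ for every drift sequence and every bounded Borel function $\psi$.
\end{lemma}

\begin{proof}
Put $R=8B/\lambda$. We first show that two chains started at $\theta,\theta'$ with $|\theta-\theta'|\le R$ overlap after $n_0$ steps. After $q$ steps, shift the first chain by $(1-q/n_0)a^q(\theta'-\theta)$. The shifted chain starts at $\theta'$ and has the same endpoint as the first chain. Its transitions are Gaussian with covariance $2\eta\tau\Id$, and their means differ from those of \eqref{eq:update} by at most $2\eta B+R/n_0$. The relative entropy between the two endpoint laws is therefore at most
\[
\frac{n_0(2\eta B+R/n_0)^2}{4\eta\tau}\le\frac{50B^2}{\lambda\tau}.
\]
The Bretagnolle--Huber inequality $\TV\le1-\frac12e^{-\KL}$ bounds their total variation distance by $1-\beta$, where $\beta=\frac12e^{-50B^2/(\lambda\tau)}$. Choose $\eps=\beta\lambda/(4B)$.

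Let $[\psi]\le1$. The function $\psi_1(\theta)=\inf_{\theta'}\{\psi(\theta')+\eps|\theta-\theta'|\}$ satisfies
\begin{equation}\label{eq:split}
\operatorname{Lip}(\psi_1)\le\eps,\qquad0\le\psi-\psi_1\le1.
\end{equation}
Let $P=P_{s,s+q}$ and $\rho=|\theta-\theta'|$. Two chains driven by the same noise are at distance at most $a^q\rho+2B/\lambda$ after $q$ steps. Using this coupling for $\psi_1$ and total variation for $\psi-\psi_1$, we obtain
\[
|P\psi(\theta)-P\psi(\theta')|\le\eps(a^q\rho+2B/\lambda)+\TV(\delta_\theta P,\delta_{\theta'}P).
\]
In particular $[P\psi]\le2$ for every $q$. Now take $q=n_0$. If $\rho\le R$, the right side is at most $1-\beta/2+\eps\rho/2$. If $\rho\ge R$, it is at most $1+3\eps\rho/4$. In both cases it is at most $(1-c)(1+\eps\rho)$. Iterate over blocks of $n_0$ steps.
\end{proof}

\begin{lemma}[Linear response]\label{lem:response}
Let $b,b'$ be drift sequences. Put $\mu^r=\mu^r[b]$, $\mu'^r=\mu^r[b']$ and $\delta_r=\|b^r-b'^r\|_{L^2(\mu^r)}$. Then
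\begin{align}
\KL(\mu^n\|\mu'^n)&\le\frac1{4\tau}\sum_{r<n}\eta\,\delta_r^2,\label{eq:KL}\\
|\mu^n\varphi-\mu'^n\varphi|&\le2\|\varphi\|_*\,\KL(\mu^n\|\mu'^n)^{1/2},\label{eq:hell}\\
|\mu^n\varphi-\mu'^n\varphi|&\le C\|\varphi\|_*\max_{r<n}e^{-c\eta(n-r)}\delta_r.\label{eq:response}
\end{align}
\end{lemma}

\begin{proof}
The right side of \eqref{eq:KL} is the relative entropy between the two path laws, which dominates that between the endpoints. Next, for any laws $\nu,\nu'$ and any number $y$, Cauchy--Schwarz and $\int(\sqrt{d\nu}-\sqrt{d\nu'})^2\le\KL(\nu\|\nu')$ give
\begin{equation}\label{eq:CS}
|\nu\psi-\nu'\psi|\le\KL(\nu\|\nu')^{1/2}\bigl(\|\psi-y\|_{L^2(\nu)}+\|\psi-y\|_{L^2(\nu')}\bigr).
\end{equation}
This proves \eqref{eq:hell}.

For \eqref{eq:response}, assume $\|\varphi\|_*\le1$. Let $r_q=\max(n-qn_0,0)$, and let $P'$ denote the transition operators of $b'$. Telescoping gives
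\[
\mu^n\varphi-\mu'^n\varphi=\sum_{q\ge0}(\nu_q\psi_q-\nu_q'\psi_q),\qquad
\nu_q=\mu^{r_q},\quad\nu'_q=\mu^{r_{q+1}}P'_{r_{q+1},r_q},\quad\psi_q=P'_{r_q,n}\varphi.
\]
By \eqref{eq:KL}, $\KL(\nu_q\|\nu_q')\le C\max\{\delta_r^2:r_{q+1}\le r<r_q\}$. In view of \eqref{eq:CS}, it suffices to show that $\psi_q$ is within $Ce^{-cq}$ of the same constant in $L^2(\nu_q)$ and in $L^2(\nu'_q)$.

Let $\varphi_M=\varphi\mathbf 1_{|\varphi|\le M}$. The laws $\nu_qP'_{r_q,n}$ and $\nu'_qP'_{r_q,n}$ are near-Gaussian. By Jensen's inequality and the fourth moment bound, $P'_{r_q,n}(\varphi-\varphi_M)$ has norm at most $1/M$ in both spaces.

By Lemma~\ref{lem:forget} and \eqref{eq:split}, $P'_{r_q,n}\varphi_M$ is uniformly within $CMe^{-cq}$ of a function $\psi_1$ with Lipschitz constant at most $CMe^{-cq}$. Both $\nu_q$ and $\nu_q'$ are laws of bounded perturbations of $Z\sim\cN(0,\varsigma_{r_q}^2\Id)$. The Gaussian Poincar\'e inequality then shows that $\psi_1-\E\psi_1(Z)$ has norm at most $CMe^{-cq}$ in both spaces. Choose $M=e^{cq/2}$ and sum over $q$.
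\end{proof}

\section{Main result: depth rigidity at every training time}

Lemma~\ref{lem:response} will show that $\mu_k^n$ is Lipschitz in depth. It remains to show that the real units, which do affect the signals, follow this law.

\subsection{The cavity network}\label{sec:cavity}

Fix a set $S$ of $K\ge1$ layers and two steps $0\le s\le n$. Put $T=(n-s)\eta$.

\begin{definition}[Cavity dynamics]
For $k\in S$, let $\nu_{ki}^s=\delta_{\theta_{ki}^s}$ if $s>0$, and $\nu_{ki}^0=\cN(0,\Id)$ if $s=0$. For $r\ge s$ proceed recursively. The \emph{cavity network} at step $r$ has the actual layers $\bar F_k=F_k$ for $k\notin S$, and the layers
\[
\bar F_k(x)=\frac1m\sum_i\int f_k(x,\theta)\,d\nu_{ki}^r(\theta),\qquad k\in S.
\]
Its signals $\bar x_k,\bar p_k$ define drift fields $\bar b_k^r$ for all $k$, by \eqref{eq:drift}. The law $\nu_{ki}^{r+1}$ is obtained from $\nu_{ki}^r$ by one step of \eqref{eq:update} with drift $\bar b_k^r$.

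Let $\QQ$ be the law of $(\Theta^0,\dots,\Theta^n)$ when all units use the drifts $b_k^r$ for $r<s$ and $\bar b_k^r$ for $r\ge s$. Let $\bar\mu_k^n$ be the test-unit law of this spliced drift sequence.
\end{definition}

All these objects, as well as $b_k^r$ and $\mu_k^r$, are functions of the path of the weights. They are therefore defined under both $\PP$ and $\QQ$.

Let $\cG$ be the $\sigma$-field generated by the paths of the units outside $S$ and, if $s>0$, by $\Theta^0,\dots,\Theta^s$. The cavity networks and the laws $\nu^r_{ki}$ and $\bar\mu^n_k$ are $\cG$-measurable. Under $\QQ$ the units outside $S$ evolve autonomously after step $s$. Hence
\begin{equation}\label{eq:indep}
\text{under $\QQ$, given $\cG$, the $\theta_{ki}^r$ with $k\in S$ are independent with laws $\nu_{ki}^r$.}
\end{equation}
By \eqref{eq:decomp}, $\nu_{ki}^r$ is the law of $c_{ki}+\zeta_{ki}$ with $\zeta_{ki}$ near-Gaussian. Here $c_{ki}=a^{r-s}\theta_{ki}^s$ if $s>0$, and $c_{ki}=0$ if $s=0$.

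Let $\Omega_r$ be the event that all layers are regular at steps $s,\dots,r$, and put $\Omega=\Omega_n$. On $\Omega_r$, both the actual and the cavity network at step $r$ consist of smeared layers. For a step $r$ and an example $z$, define the accumulated sampling errors
\[
R_x=\max_j\Bigl|\sum_{k\in S,\,k<j}m(F_k-\bar F_k)(\bar x_k)\Bigr|,\qquad
R_p=\max_j\Bigl|\sum_{k\in S,\,k\ge j}m(DF_k-D\bar F_k)(\bar x_k)^\top\bar p_{k+1}\Bigr|.
\]

\begin{lemma}[Sampling error of the signals]\label{lem:sampling}
For each $s\le r\le n$ and each example $z$ there is a random variable $Y=Y_r(z)\ge0$ with $\E_\QQ e^Y\le e^{Cd}$ such that, on $\Omega_r$,
\begin{gather}
R_x^2\le C\kappa_2mKY,\qquad\max_k|x_k-\bar x_k|\le CR_x/N,\label{eq:Rx}\\
\max_k\kappa_1|x_k-\bar x_k|^2+\max_k|p_k-\bar p_k|^2\le\frac{C\kappa K}{LN}\,Y.\label{eq:signals}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Propagation through depth.} We have
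\[
x_j-\bar x_j=\frac1L\sum_{k<j}\bigl(F_k(x_k)-F_k(\bar x_k)\bigr)+\frac1L\sum_{k<j}(F_k-\bar F_k)(\bar x_k).
\]
The last term has length at most $R_x/N$. On $\Omega_r$, (E1) and Gr\"onwall's inequality give $\max_k|x_k-\bar x_k|\le CR_x/N$. Similarly,
\begin{align*}
p_j-\bar p_j={}&\nabla\ell(x_L)-\nabla\ell(\bar x_L)+\frac1L\sum_{k\ge j}DF_k(x_k)^\top(p_{k+1}-\bar p_{k+1})\\
&+\frac1L\sum_{k\ge j}\bigl(DF_k(x_k)-DF_k(\bar x_k)\bigr)^\top\bar p_{k+1}
+\frac1L\sum_{k\ge j}(DF_k-D\bar F_k)(\bar x_k)^\top\bar p_{k+1}.
\end{align*}
By (E1) and (E3), $\max_k|p_k-\bar p_k|\le C(\sqrt{\kappa_1}R_x+R_p)/N$. It therefore suffices to find $Y$ such that, on $\Omega_r$,
\begin{equation}\label{eq:goal}
R_x^2\le C\kappa_2mKY,\qquad R_p^2\le C\kappa mKY.
\end{equation}

Condition on $\cG$ under $\QQ$. If the centres $(c_{ki})_i$ of some layer are not regular, or if some cavity signal is longer than $C_1$, then $\Omega_r$ fails and we put $Y=0$. Otherwise, by \eqref{eq:indep}, $R_x$ and $R_p$ are maxima of partial sums of $mK$ independent centred vectors.

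\emph{Case (P).} Fix a unit vector $u$, and write $x=\bar x_k$, $p=\bar p_{k+1}$ and $\theta=c+\zeta$. The $u$-component of a summand is $h(\theta)-\E h(\theta)$, where
\[
h=(u\cdot v)\,\sigma(w\cdot x)\quad\text{for }R_x,\qquad h=(v\cdot p)\,\sigma'(w\cdot x)\,(w\cdot u)\quad\text{for }R_p.
\]
The variable $U=C(1+|\zeta_v\cdot u|+|\zeta_v\cdot p|+|\zeta_w\cdot u|+|\zeta_w\cdot x|)$ has bounded sub-Gaussian norm. Since $|\sigma'|\le A$, we have $|h(\theta)-h(c)|\le\omega U+U^2$, where
\[
\omega=1+|c_v\cdot u|+|c_w\cdot x|\quad\text{for }R_x,\qquad\omega=(1+|c_v\cdot p|)(1+|c_w\cdot u|)\quad\text{for }R_p.
\]
Thus $h(\theta)-h(c)$ is the sum of a variable of sub-Gaussian norm at most $C\omega$ and a variable of bounded sub-exponential norm. By Cauchy--Schwarz, $\log\E e^{t(h-\E h)}\le Ct^2\omega^2$ when $|t|$ is below a constant.

Regularity of the centres bounds the sum of $\omega^2$ over the $mK$ units by $V$, where $V=CmK$ for $R_x$ and $V=C\kappa mK$ for $R_p$. Let $R$ denote either maximum. Doob's inequality for the exponential of the partial sums, and a $\frac12$-net of the unit sphere, give
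\[
\QQ(R\ge y\mid\cG)\le5^d\exp\bigl(-c\min(y^2/V,y)\bigr).
\]
Let $Y$ be a small constant times the sum of the two quantities $\min(R^2/V,R)$. Then $\E_\QQ e^Y\le e^{Cd}$. On $\Omega_r$, (E1) gives $R\le CmK\le CV$. Hence $R^2\le CV\min(R^2/V,R)$, which is \eqref{eq:goal}.

\emph{Case (G).} Multiply $f_k$ and $D_xf_k$ by $\mathbf 1_{|\theta|\le2\varrho}$, and let $R_x',R_p'$ be the corresponding maxima of centred sums. On $\Omega_r$ the truncation does not affect the actual units. Since $|c_{ki}|\le\varrho$ and $C_{\rm reg}$ is large, it changes each mean by at most $CN^{-2}$. Hence $R_x\le R_x'+C$ and $R_p\le R_p'+C$ on $\Omega_r$. The truncated summands are bounded by $C\varrho^A\le C\sqrt\kappa$. By the maximal form of Hoeffding's inequality, we may take $Y=1+c(R_x'^2+R_p'^2)/(\kappa mK)$.
\end{proof}

\subsection{Decoupling by a change of measure}\label{sec:decouple}

\begin{proposition}[Decoupling]\label{prop:decouple}
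Let $\gamma=C_2\kappa KT/(\tau L)$ with a large constant $C_2$, and suppose that $\gamma\le1$.
\begin{enumerate}[label=(D\arabic*),leftmargin=2.6em]
\item \textbf{Comparison of path laws.} Both $\PP(\Omega^c)$ and $\QQ(\Omega^c)$ are at most $N^{-20}$. For every event $\cA$,
\[
\PP(\cA\cap\Omega)\le e^{Cd}\,\QQ(\cA\cap\Omega)^{1/2}.
\]
Moreover $\TV(\PP,\QQ)\le C\sqrt{\gamma d}+N^{-20}$.
\item \textbf{Comparison of test-unit laws.} There is $\bar Y\ge0$ with $\E_\QQ e^{\bar Y}\le e^{Cd}$ such that $\KL(\mu_k^n\|\bar\mu_k^n)\le C\gamma\bar Y/N$ on $\Omega$, for all $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\gamma\le1$ implies $T\le N$, Lemma~\ref{lem:regular} applies to both $\PP$ and $\QQ$. The other claims are trivial if $s=n$. If $s<n$, let $\bar Y$ be the average of $Y_r(z)$, first over $z\in\mathcal B_r$ and then over $s\le r<n$. Jensen's inequality gives $\E_\QQ e^{\bar Y}\le e^{Cd}$. Claim (D2) follows from \eqref{eq:KL}, (E2) and \eqref{eq:signals}, because $\chi$ is $1$-Lipschitz.

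For (D1), let $H_r\in\R^{ND}$ have the components $\mathbf 1_{\Omega_r}(b_k^r-\bar b_k^r)(\theta_{ki}^r)$, taken over all $N$ units. By (E3) and \eqref{eq:signals}, $|H_r|^2$ is at most $C\kappa K/L$ times the batch average of $Y_r$. Let $\xi^r$ be the standard Gaussian innovations of the path under $\QQ$, and put
\[
M=\sqrt{\frac\eta{2\tau}}\sum_{r=s}^{n-1}H_r\cdot\xi^r,\qquad
\langle M\rangle=\frac\eta{2\tau}\sum_{r=s}^{n-1}|H_r|^2,\qquad
\mathcal Z=e^{M-\langle M\rangle/2}.
\]
For $C_2$ large we have $6\langle M\rangle\le\gamma\bar Y$.

The vectors $H_r$ are bounded and adapted, so $\E_\QQ e^{tM-t^2\langle M\rangle/2}=1$ for every real $t$. On $\Omega$, $\mathcal Z$ is the product of the ratios of the Gaussian transition densities of $\PP$ and $\QQ$. Thus $\PP(\cA\cap\Omega)=\E_\QQ[\mathcal Z\mathbf 1_{\cA\cap\Omega}]$. By Cauchy--Schwarz, and then Jensen's inequality with $\gamma\le1$,
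\[
\E_\QQ\mathcal Z^2\le\bigl(\E_\QQ e^{4M-8\langle M\rangle}\bigr)^{1/2}\bigl(\E_\QQ e^{6\langle M\rangle}\bigr)^{1/2}
\le\bigl(\E_\QQ e^{\bar Y}\bigr)^{\gamma/2}\le e^{C\gamma d}.
\]
Another application of Cauchy--Schwarz gives the bound on $\PP(\cA\cap\Omega)$. Finally,
\[
\PP(\cA)-\QQ(\cA)\le\PP(\Omega^c)+\E_\QQ|\mathcal Z-1|\le N^{-20}+(e^{C\gamma d}-1)^{1/2}.
\]
This gives the total variation bound when $\gamma d\le1$, and the bound is trivial otherwise.
\end{proof}

\begin{remark}[Why no exponential factor in time appears]
The actual and the cavity drifts are evaluated on the same path. Gr\"onwall's inequality is used only along depth, at a fixed training step. Two runs with the same noise may separate exponentially fast while their laws stay close.
\end{remark}

\subsection{Rigidity of Gram matrices and Jacobians}

Write
\[
\Delta_{kj}=\frac{|k-j|}L+\sqrt{\frac{d_*}m}.
\]

\begin{theorem}[Depth rigidity, uniformly in training time]\label{thm:main}
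Under Assumption~\ref{ass:units}, suppose that $L\ge C\kappa\log N$ for a large enough constant $C$. Fix any step $n\ge0$ and any input $x_0$ with $|x_0|\le A$. With probability at least $1-N^{-10}$, the network at step $n$ has the following properties, simultaneously for all $k,j$ with $f_k=f_j$.
\begin{enumerate}[label=(R\arabic*),leftmargin=2.6em]
\item \textbf{The layer laws are Lipschitz in depth.}
\[
\TV(\mu_k^n,\mu_j^n)+\|\Sigma_k-\Sigma_j\|\le C|k-j|/L.
\]
\item \textbf{The Gram matrices align.} We have $\|G_k-\Sigma_k\|\le C\sqrt{d_*/m}$, and hence $\|G_k-G_j\|\le C\Delta_{kj}$.
\item \textbf{The residual Jacobians align.} Along the trajectory of $x_0$,
\[
\|L(J_k-\Id)-L(J_j-\Id)\|\le C\Delta_{kj}.
\]
\item \textbf{The network follows a neural ODE.} Suppose that all $f_k$ equal $f$. Put $\Phi_k(x)=\int f(x,\theta)\,d\mu_k^n$ and $\Phi_L=\Phi_{L-1}$, and let $\Phi(t,x)$ interpolate the values $\Phi(k/L,x)=\Phi_k(x)$ linearly in $t$. Then $\Phi$ is $C$-Lipschitz in $x$ and $C(1+|x|)$-Lipschitz in $t$. The solution of $\dot X=\Phi(t,X)$, $X(0)=x_0$, satisfies
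\[
\max_k|x_k-X(k/L)|\le C\Bigl(\frac1L+\sqrt{\frac{\kappa\,d_*\log N}{mL}}\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $s=\max(0,n-\lceil C_3\eta^{-1}\log N\rceil)$ with a large constant $C_3$, so that $T\le C\log N$. There is then a constant $c>0$ such that $\gamma\le1$ whenever
\[
|S|\le K_*:=\lfloor cL/(\kappa\log N)\rfloor.
\]
The hypothesis on $L$ ensures that $K_*\ge1$. The event $\Omega$ does not depend on $S$, and we work on it throughout.

Call $\cA$ \emph{negligible} if $\PP(\cA\cap\Omega)\le N^{-20}$. By (D1), there is a constant $C_4$ such that, for any $S$ with $|S|\le K_*$,
\begin{equation}\label{eq:transfer}
\QQ(\cA\cap\Omega)\le e^{-C_4(d+\log N)}\quad\Longrightarrow\quad\cA\text{ is negligible}.
\end{equation}
We shall discard at most $5L$ negligible events, which gives the stated probability.

\emph{Step 1: proof of (R1).} Apply \eqref{eq:response} to the drift sequences $b_k$ and $b_j$. For $r\ge s$, (E1) and (E2) give $\delta_r\le C|k-j|/L$. For $r<s$ we have $e^{-c\eta(n-r)}\delta_r\le2B/N$, by the choice of $C_3$. Therefore
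\begin{equation}\label{eq:depthlip}
|\mu_k^n\varphi-\mu_j^n\varphi|\le C\|\varphi\|_*\,|k-j|/L\qquad\text{for all }\varphi.
\end{equation}
Take for $\varphi$ an indicator function, and then $(u\cdot\theta)^2$ with $|u|=1$.

\emph{Step 2: the cavity laws are close to the test-unit law.} Let $|S|\le K_*$ and $k\in S$. If $s=0$, then $\nu_{ki}^n=\bar\mu_k^n$. If $s>0$, these two laws are obtained from $\delta_{\theta_{ki}^s}$ and $\mu_k^s$ by the same transition operator. When the layers are regular at step $s$, both $|\theta_{ki}^s|$ and $\int|\theta|\,d\mu_k^s$ are at most $C\sqrt N$. For $C_3$ large, Lemma~\ref{lem:forget} then gives
\begin{equation}\label{eq:forgot}
\TV(\nu_{ki}^n,\bar\mu_k^n)\le N^{-30}.
\end{equation}
Also $a^{n-s}|\theta_{ki}^s|\le1$, so $\nu_{ki}^n$ is near-Gaussian. By Cauchy--Schwarz, $|\nu_{ki}^n\varphi-\bar\mu_k^n\varphi|\le CN^{-15}\|\varphi\|_*$.

By Markov's inequality and \eqref{eq:transfer}, $\bar Y\le C(d+\log N)$ outside a negligible event. With (D2) and \eqref{eq:hell}, this yields
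\begin{equation}\label{eq:numu}
|\nu_{ki}^n\varphi-\mu_k^n\varphi|\le C\|\varphi\|_*\sqrt{d_*/N}\qquad\text{for all }\varphi,\ k\in S,\ i\le m.
\end{equation}

\emph{Step 3: proof of (R2) and (R3).} Take $S=\{k\}$. The state $x_k$ at step $n$ depends only on the layers before $k$, so it is $\cG$-measurable. Condition on $\cG$ under $\QQ$. We may assume that $|x_k|\le C_1$ and that all $\nu_{ki}^n$ are near-Gaussian, since these conditions are $\cG$-measurable and hold on $\Omega$.

Let $\Psi(\theta)$ be either $\theta\theta^\top$ or $D_xf_k(x_k,\theta)$. We claim that for $t$ larger than a constant,
\[
\QQ\Bigl(\Bigl\{\Bigl\|\frac1m\sum_i\bigl(\Psi(\theta_{ki}^n)-\nu_{ki}^n\Psi\bigr)\Bigr\|\ge t\sqrt{\frac{d_*}m}\Bigr\}\cap\Omega\Bigr)\le e^{Cd-ct(d+\log N)}.
\]
The summands are independent by \eqref{eq:indep}. In case (P), $u^\top\Psi u'$ has bounded sub-exponential norm for unit vectors $u,u'$. The claim then follows from Bernstein's inequality, the bound $d_*\le m$, and $\frac14$-nets of the two spheres. In case (G), truncate at $2\varrho$ as in Lemma~\ref{lem:sampling} and apply Hoeffding's inequality to each entry.

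Choose $t$ so large that \eqref{eq:transfer} applies. Since $\|u^\top\Psi u'\|_*\le C$, the estimate \eqref{eq:numu} allows us to replace $\nu_{ki}^n$ by $\mu_k^n$. Outside negligible events we obtain, for all $k$,
\begin{equation}\label{eq:conc}
\|G_k-\Sigma_k\|+\|DF_k(x_k)-\mu_k^nD_xf_k(x_k,\cdot)\|\le C\sqrt{d_*/m}.
\end{equation}
This proves (R2). For (R3), note that $L(J_k-\Id)=DF_k(x_k)$. In $\mu_k^nD_xf_k(x_k,\cdot)$, replace $\mu_k^n$ by $\mu_j^n$ using \eqref{eq:depthlip}, and then $x_k$ by $x_j$ using (E1) and (E2). Each replacement costs $C|k-j|/L$.

\emph{Step 4: proof of (R4).} Each $\Phi_k$ is a smeared layer with zero centres, and $\|u\cdot f(x,\cdot)\|_*\le C(1+|x|)$ for $|u|=1$. The Lipschitz bounds therefore follow from (E1) and \eqref{eq:depthlip}.

Partition the layers into at most $2L/K_*$ sets of size at most $K_*$, and let $S$ be one of them. Apply Lemma~\ref{lem:sampling} at step $n$ to the example $(x_0,0)$. By \eqref{eq:transfer}, $Y\le C(d+\log N)$ outside a negligible event, and then $R_x\le C\sqrt{mK_*d_*}$. For $k\in S$ write
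\[
(F_k-\Phi_k)(x_k)=(F_k-\bar F_k)(\bar x_k)+(\bar F_k-\Phi_k)(\bar x_k)+O(|x_k-\bar x_k|).
\]
The partial sums of the first term are at most $R_x/m$. The second term is $O(\sqrt{d_*/N})$ by \eqref{eq:numu}. The third is $O(R_x/N)$ by \eqref{eq:Rx}. Summing over the sets of the partition gives
\[
\max_j\Bigl|\frac1L\sum_{k<j}(F_k-\Phi_k)(x_k)\Bigr|
\le C\frac L{K_*}\cdot\frac{\sqrt{mK_*d_*}}N+C\sqrt{\frac{d_*}N}\le C\sqrt{\frac{d_*}{mK_*}}.
\]
By Gr\"onwall's inequality, $(x_k)$ is within $C\sqrt{d_*/(mK_*)}$ of the Euler scheme for $\Phi$ with step $1/L$. That scheme is within $C/L$ of $X$. Since $K_*\ge cL/(2\kappa\log N)$, (R4) follows.
\end{proof}

\begin{remark}[The size condition]
In case (P), the hypothesis amounts to $L\ge C\log N$ and $mL\ge Cd_*^2\log N$. In case (G), it suffices that $L$ and $m$ exceed a fixed power of $\log N$. No lower bound on $\lambda$ or $\tau$ in terms of the loss is required.
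\end{remark}

\subsection{Trained layers are conditionally independent samples}

\begin{theorem}[Resampling whole layers]\label{thm:resample}
Under Assumption~\ref{ass:units}, fix $n\ge0$ and a set $S$ of $K$ layers. Form $\widetilde\Theta^n$ from $\Theta^n$ by replacing every unit of every layer $k\in S$ with a fresh sample from $\mu_k^n$, independently given the training run. Then
\[
\TV\bigl(\operatorname{Law}\Theta^n,\operatorname{Law}\widetilde\Theta^n\bigr)\le C\sqrt{\frac{\kappa\,d\,K\log N}L}.
\]
\end{theorem}

\begin{proof}
Choose $s$ as in the preceding proof, so that $\gamma\le C\kappa K(\log N)/L$. We may assume $\gamma\le1$, since otherwise the bound is trivial. We pass from one law to the other in four steps.

First replace $\PP$ by $\QQ$, at the cost $\TV(\PP,\QQ)$. By \eqref{eq:indep}, the law of $\Theta^n$ under $\QQ$ does not change if the units in $S$ are resampled from the laws $\nu_{ki}^n$.

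Second, resample from $\bar\mu_k^n$ instead. By \eqref{eq:forgot}, this costs at most $N^{-29}+\QQ(\Omega^c)$.

Third, resample from $\mu_k^n$ instead. On $\Omega$, (D2) bounds the relative entropy between the two product measures by $CmK\gamma\bar Y/N\le C\gamma\bar Y$. Since $\E_\QQ\bar Y\le Cd$, Pinsker's inequality bounds the cost by $C\sqrt{\gamma d}+\QQ(\Omega^c)$.

Fourth, replace $\QQ$ by $\PP$. Resampling from $\mu_k^n$ is a fixed Markov kernel applied to the path, so this costs at most $\TV(\PP,\QQ)$.

By (D1), the total is at most $C\sqrt{\gamma d}+CN^{-20}$.
\end{proof}

For perceptron units in fixed dimension with $m\ge(\log N)^2$, any $o(L/\log N)$ layers can thus be resampled at once. Asymptotically, no test applied to the final weights detects the change.

\subsection{Vanishing noise}

The constants above are exponentially large in $1/\tau$, through Lemma~\ref{lem:forget}. On a time horizon proportional to $\tau L/\kappa$ that lemma is not needed.

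\begin{theorem}[Polynomial dependence on time and temperature]\label{thm:small}
Under Assumption~\ref{ass:units} there are constants $C_0,c_0$, independent of $\tau\in(0,1]$, with the following property. Let $t=n\eta\le c_0\tau L/\kappa$, and fix an input with $|x_0|\le A$. With probability at least $1-N^{-10}$, for all $k,j$ with $f_k=f_j$,
\[
\|G_k-G_j\|+L\|J_k-J_j\|\le C_0\Bigl(\bigl(1+\sqrt{t/\tau}\bigr)\frac{|k-j|}L+\sqrt{\frac{d_*}m}\Bigr).
\]
\end{theorem}

\begin{proof}
Take $s=0$ and $S=\{k\}$. Then $\gamma\le1$ and $\nu_{ki}^n=\bar\mu_k^n$. Steps 2 and 3 of the proof of Theorem~\ref{thm:main} give \eqref{eq:conc} without using Lemma~\ref{lem:forget}, and hence with constants independent of $\tau$. On $\Omega$, the drift sequences $b_k$ and $b_j$ satisfy $\delta_r\le C_0|k-j|/L$ for all $r<n$. By \eqref{eq:KL} and \eqref{eq:hell},
\[
|\mu_k^n\varphi-\mu_j^n\varphi|\le C_0\|\varphi\|_*\sqrt{t/\tau}\,|k-j|/L.
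\]
Use this in place of \eqref{eq:depthlip} at the end of Step 3.
\end{proof}

For example, a temperature of order $\kappa t/L$ already keeps adjacent layers within $O(L^{-1/2}+\sqrt{d_*/m})$ of each other.

\section{Cartan coordinates, singular subspaces, and effective rank}

We now translate (R2) into the quantities studied in \cite{gsa}. In case (P), let $W_k\in\R^{m\times d}$ have the rows $w_{ki}$, and put $P_k=W_k^\top W_k/m$, with eigenvalues $\lambda_1(P_k)\ge\dots\ge\lambda_d(P_k)$. We use three derived quantities.
\begin{itemize}
\item For a set $\mathcal I\subset\{1,\dots,d\}$ of at least two ranks, $\widehat\alpha_k$ is the least-squares slope of $\frac12\log\lambda_i(P_k)$ against $-\log i$. We write $\mathrm{sd}_{\mathcal I}$ for the standard deviation of $\log i$ over $\mathcal I$.
\item The effective rank $\mathrm{rk}_\delta(W_k)$ is the least $q$ such that $\sum_{i>q}\lambda_i(P_k)\le\delta\operatorname{tr}P_k$.
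\item $\Pi_k^q$ is the orthogonal projection onto the span of $q$ leading eigenvectors of $P_k$.
\end{itemize}

\begin{corollary}[Spectral and angular alignment of trained weights]\label{cor:gsa}
In the setting of Theorem~\ref{thm:main}, case (P), suppose also that $d_*\le cm$ for a small constant $c$. On the event of that theorem, for all $k,j$,
\begin{equation}\label{eq:loewner}
e^{-C\Delta_{kj}}P_j\preceq P_k\preceq e^{C\Delta_{kj}}P_j.
\end{equation}
Consequently:
\begin{enumerate}[label=(S\arabic*),leftmargin=2.6em]
\item \textbf{Full Cartan vector.} $\max_i|\log\lambda_i(P_k)-\log\lambda_i(P_j)|\le C\Delta_{kj}$.
\item \textbf{Fitted exponent.} $|\widehat\alpha_k-\widehat\alpha_j|\le C\Delta_{kj}/\mathrm{sd}_{\mathcal I}$ for every $\mathcal I$.
\item \textbf{Effective rank.} $\mathrm{rk}_\delta(W_k)\le\mathrm{rk}_{\delta'}(W_j)$ with $\delta'=\delta e^{-C\Delta_{kj}}$.
\item \textbf{Singular subspaces.} $\|\Pi_k^q-\Pi_j^q\|\le C\Delta_{kj}/(\lambda_q(P_k)-\lambda_{q+1}(P_k))$ for $q<d$.
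\end{enumerate}
The same statements hold for the output weights $v_{ki}$.
\end{corollary}

\begin{proof}
We first show that $\Sigma_k\succeq c\,\Id$. Freeze the drifts and consider the test unit. If $n\ge n_0$, condition on its value at step $n-n_0$; otherwise do not condition. The resulting law $\nu$ of $\theta^n$ has relative entropy at most $n_0\eta B^2/(4\tau)\le C$ with respect to the corresponding drift-free law $\nu'$. The latter is Gaussian with covariance at least $c\,\Id$. For a unit vector $u$ and the set $H=\{|u\cdot\theta|\le y\}$, we thus have $\nu'(H)\le Cy$. The entropy inequality
\[
\nu(H)\le\frac{\KL(\nu\|\nu')+\log2}{\log(1/\nu'(H))}
\]
gives $\nu(H)\le1/2$ for a small constant $y$. Hence $u^\top\Sigma_ku\ge y^2/2$.

By (R2) and $d_*\le cm$, the matrices $G_k$ are also bounded below by a constant. The matrix $P_k$ is a diagonal block of $G_k$, so $P_k\succeq c\,\Id$ and $\|P_k-P_j\|\le C\Delta_{kj}$. This gives \eqref{eq:loewner}.

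The min--max principle gives (S1). Cauchy--Schwarz in the formula for the least-squares slope gives (S2). By (S1), the normalized tail sums of the two spectra agree up to a factor $e^{C\Delta_{kj}}$, which gives (S3). For (S4), there is nothing to prove if $\|P_k-P_j\|$ is at least half the gap. Otherwise apply Weyl's inequality and the Davis--Kahan theorem.
\end{proof}

\begin{remark}[Comparison with the conditional estimates]
No interface budget, slack or chart residual appears in Corollary~\ref{cor:gsa}, and the spectra need not be close to a power law. If $m\ge d_*L^2$, then (S2) gives an exponent drift of order $1/L$ between adjacent layers. This is the order obtained in \cite{gsa} for chains of square matrices with a uniform budget, zero slack and exact power-law spectra.
\end{remark}

\section{Sharpness of the rates and of the hypotheses}

\begin{proposition}[Three obstructions]\label{prop:sharp}
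\leavevmode
\begin{enumerate}[label=(O\arabic*),leftmargin=2.6em]
\item \textbf{Both error terms occur.} In case (P), at $n=0$ we have $\E\|G_k-G_j\|^2\ge4d/m$ for $k\ne j$. There is a network of type (G) with $\Sigma_k-\Sigma_j\to(k^2-j^2)/L^2$ as $n\to\infty$.
\item \textbf{The noise cannot be dropped.} There is a network of type (G) such that, for $\tau=0$, every $m$ and every even $L\ge4$,
\[
\liminf_{n\to\infty}\E\|G_{L/2}-G_{L/2+1}\|\ge0.1.
\]
\item \textbf{The layer laws must be random.} There is a network of type (G) with scalar units and a step $n=O(\log N)$ at which the average of all $N$ weights is at least $1$ with probability at least $c$, and at most $-1$ with the same probability. The constant $c>0$ does not depend on $m$ or $L$.
\end{enumerate}
\end{proposition}

\begin{proof}
At initialization $\E|(G_k-G_j)e_1|^2=2(D+1)/m$, which gives the first claim. In the examples below, $\lambda=1$ and $\chi$ is the projection onto a ball so large that it never acts.

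Let $d=2$, $D=1$, $x=(t,y)$, $x_0=0$, $\ell(t,y)=y$ and
\[
f((t,y),\theta)=(1,\,-\psi(t)H(\theta)),
\]
where $\psi$ is smooth and compactly supported. The first coordinate of $x_k$ is $k/L$, and the second coordinate of $p_k$ is $1$. Hence $b_k^n(\theta)=\psi(k/L)H'(\theta)$. If $H(\theta)=\theta$ and $\psi(t)=t$ on $[0,1]$, then $\mu_k^n=\cN((1-a^n)k/L,\varsigma_n^2)$. This proves (O1).

For (O2), take $\psi(t)=\frac32-t$ on $[0,1]$ and $H'(\theta)=\theta\,\omega(\theta)$, where $\omega$ is smooth, compactly supported, takes values in $[0,1]$ and equals $1$ on $[1,2]$. Without noise, the update multiplies $\theta$ by $1-\eta+\eta\psi(k/L)\omega(\theta)$. In layer $L/2$, units that start in $[1,2]$ never move. In layer $L/2+1$ the factor lies in $[1-\eta,1-\eta/L]$, so the Gram matrix tends to zero geometrically. A standard Gaussian lies in $[1,2]$ with probability greater than $0.1$, and (O2) follows.

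For (O3), let $d=D=1$, $f(x,\theta)=\theta$, $x_0=0$, $\eta=\frac12$ and $\ell'(x)=-3\max(-1,\min(x,1))$. The output $X^n$ is the average of all weights. It satisfies
\[
X^{n+1}=h(X^n)+\sqrt{\tau/N}\,\xi^n,\qquad X^0\sim\cN(0,1/N),
\]
where the $\xi^n$ are independent standard Gaussians and $h$ is odd and increasing, with $h(x)=2x$ on $[-1,1]$. Put $y_r=2(3/2)^r/\sqrt N$. The event that $X^0\ge y_0$ and $\xi^r\ge-(3/2)^r$ for all $r$ has a positive probability that does not depend on $N$. On this event, $X^r\ge y_r$ and $y_r\le1$ imply $X^{r+1}\ge2y_r-y_r/2=y_{r+1}$. Hence $X^n\ge1$ at the first $n$ with $y_n>1$. The law of $X^n$ is symmetric, which completes the proof.
\end{proof}

\section{Conclusion}

For the algorithm of Definition~\ref{def:training}, geometric and spectral alignment is a consequence of training. At every step, the layers behave like independent samples from a random path of distributions that is Lipschitz in depth. The alignment of singular values, singular subspaces and residual Jacobians follows, and so does the approximation by a neural ODE. None of this requires training to converge.

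The results have definite limits. They use added noise and bounded updates, and they do not cover momentum or the ReLU activation. The time-uniform constants are exponentially large in $1/\tau$. The example in (O2) uses a specially designed unit, so it leaves open the behaviour of noiseless training with perceptron units. The condition $mL\gtrsim d^2$ comes from worst-case fourth moments, and we do not know whether it is necessary. Finally, we prove that fitted exponents vary slowly, but not that the spectra follow a power law.

\subsection{Relation to balancedness in deep linear networks}

In a deep linear network, the balancedness identity $W_{k+1}^\top W_{k+1}=W_kW_k^\top$ is preserved by gradient flow \cite{ach} and makes the spectra of all layers equal. It comes from a linear change of variables between consecutive layers, which a nonlinear activation does not allow. Corollary~\ref{cor:gsa} gives the relation $W_{k+1}^\top W_{k+1}\approx W_k^\top W_k$ for nonlinear residual networks, and its origin is statistical. Neighbouring layers see almost the same forward and backward signals, and their units forget where they started. The weight matrices themselves need not be close; their rows have almost the same distribution.

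\end{document}
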